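# Marginal Signal Bounds for Censored Composite Quantile Screening in ReLU Network Models with Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sure screening theorems for model-free methods assume that every active predictor has a marginal signal. We derive this assumption for transformation models whose index is a ReLU network, or any continuous piecewise affine function, of Gaussian inputs. Suppose that the size and the Lipschitz constant of the network are bounded, that censoring is independent, and that the error is normal, logistic, extreme-value or Cauchy. For independent predictors, the censored composite conditional quantile coefficient of each predictor is then at least a constant times a fixed power of its mean squared derivative. For correlated predictors the bound holds with a directional derivative. The constants are not explicit, but they depend on neither the dimension nor the weights. One marginal pass therefore screens with a sample size logarithmic in the dimension and polynomial in the inverse influence. For uncensored outputs and standard Gaussian inputs, the underlying inequality also shows that such networks can be learned in time polynomial in both the dimension and the inverse accuracy.

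**Keywords:** high-dimensional survival data; composite conditional quantile coefficient; marginal signal; ReLU network; sure screening property

**2020 Mathematics Subject Classification:** 62H20; 62N01; 68Q32

## 1 Introduction

When predictors greatly outnumber subjects, an analysis often begins by examining them one at a time. Following Fan and Lv [1], model-free marginal utilities have been developed for complete responses [2–3] and for censored ones [4–6]. Liu and Li [7] integrated the utility of Wu and Yin [6] over quantile levels, obtaining the censored composite conditional quantile coefficient (cCCQC). Their simulations indicate that it finds predictors acting through interactions or through the spread of the response. However, their theory, like that of [2–6], assumes that the active predictors have large marginal utilities. It does not explain why a predictor that matters only jointly should be visible alone.

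Such an explanation is available for polynomial regression, where one can square the response. See Fan et al. [8] for quadratic models and Andoni et al. [9] for sparse polynomials. For general links, methods based on inverse second moments [10–12] impose a nondegeneracy condition of their own. Chen and Meka [13] showed for polynomial links that a thresholded second moment matrix is nonzero, and left open whether it has full rank on the relevant subspace.

Networks of rectified linear units (ReLU) are a common way to model interactions in survival data [14], and much is known about them under Gaussian inputs. Chen, Klivans and Meka [15] recover networks without biases one direction at a time, at a cost exponential in the inverse accuracy; see also [16]. Damian et al. [17] allow biases and show that second moments suffice if one conditions successively on the directions already found. Their constants depend on the particular network. Learning in time polynomial in both the dimension and the inverse accuracy is known for a single hidden layer of bounded width without biases [18–19]. None of these results shows that every relevant direction is visible without conditioning.

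In this paper we prove that it is, for Gaussian inputs and networks of bounded size and Lipschitz constant. First, thresholded second moments detect every direction, with a strength polynomial in its influence. Second, under independent censoring and four standard error laws, the bound passes to the cCCQC and gives sure screening with no marginal signal assumption. Third, for uncensored outputs and standard Gaussian inputs, one spectral step and a histogram learn the network in polynomial time. To our knowledge, both the marginal bound and this last consequence are new for deep networks.

The proof combines two existing ideas. Gaussian probabilities of polyhedra satisfy linear differential systems [20]. Also, iterated integrals of functions without elementary primitives are linearly independent; Lemma 5 below is a variant of the theorem in [21], with a direct proof.

Section 2 states the results, and Section 3 examines the assumptions through examples. The proofs are in the Appendices.

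## 2 Method

### 2.1 The Coefficient and the Model

Let $Y$ be the response, with continuous distribution function $F$ and quantiles $Q_\tau$. Let $C$ be the censoring variable and $\mathbf z=(Z_1,\dots,Z_p)^\top$ the predictors. We observe $n$ independent copies of $(X,\Delta,\mathbf z)$, where $X=\min(Y,C)$ and $\Delta=I(Y<C)$. The redistribution-of-mass score of [6–7] is
$$
\psi_\tau=\tau-\varphi_\tau(F(X),\Delta),\qquad 
\varphi_\tau(u,\delta)=\Big\{\delta+(1-\delta)\frac{\tau-u}{1-u}\Big\}I(u<\tau).
$$
Fix $\tau_0\in(0,1)$. For a standard normal variable $W$, with density $\phi$ and distribution function $\Phi$, define
$$
\omega(W)=\int_0^{\tau_0}\!\!\int\big[\mathsf E\{\psi_\tau I(W<z)\}\big]^2\,d\Phi(z)\,d\tau .\tag{1}
$$
This is the cCCQC restricted to levels below $\tau_0$. A lower bound for it is also a lower bound for the full coefficient of [7].

We say that $f:\mathbb R^d\to\mathbb R$ has *complexity at most $N$* if it is continuous and is affine on each of at most $N$ cells. The cells must cover $\mathbb R^d$, have disjoint nonempty interiors, and each be an intersection of at most $N$ closed half-spaces. A ReLU network with $s$ hidden units has complexity at most $2^s$, whatever its depth, weights, biases and input dimension. Its cells are given by the activation patterns.

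**Assumption 1** The vector $\mathbf z$ is $N(0,\Sigma)$, where $\Sigma$ is nonsingular with unit diagonal, and
$$
Y=T\{f(\mathbf x)+\varepsilon\},\qquad \mathbf x=(\Sigma^{-1/2}\mathbf z,\boldsymbol\xi).
$$
Here $\boldsymbol\xi$ is an unobserved standard Gaussian vector, possibly absent, and $\mathbf z,\boldsymbol\xi,\varepsilon$ are independent. The unknown $T$ is continuous and strictly increasing. The unknown $f$ is $L$-Lipschitz and has complexity at most $N$.

**Assumption 2** The distribution function $H$ of $\varepsilon$ is standard normal, standard logistic, standard Cauchy, or $H(t)=1-\exp(-e^t)$.

**Assumption 3** The variable $C$ is independent of $(\mathbf x,\varepsilon)$, and $\mathsf P(C>Q_{\tau_0+\eta})\ge\eta$ for some $0<\eta<1-\tau_0$.

These assumptions cover the network versions of the Cox, proportional odds and lognormal models. The input $\boldsymbol\xi$ allows frailty and heterogeneity. Since $\tau_0$ may be small, censoring may be heavy.

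### 2.2 The Marginal Signal

For $\mathbf x\sim N(0,I_d)$ and a unit vector $v$, define the influence and the thresholded second moment by
$$
\iota_v=\mathsf E\{v^\top\nabla f(\mathbf x)\}^2,\qquad 
m_v(t)=\mathsf E\big[\{(v^\top\mathbf x)^2-1\}\,I\{f(\mathbf x)>t\}\big].
$$
The influence is a joint quantity, and vanishes exactly when $f$ is constant along $v$. The function $m_v$ involves only the pair $(v^\top\mathbf x,f(\mathbf x))$.

**Theorem 1** (Marginal Visibility) For each $N$ there are positive constants $c,r,K$, depending only on $N$, with the following property. Let $d$ be arbitrary, let $f$ be 1-Lipschitz of complexity at most $N$ with $\mathsf Ef(\mathbf x)=0$, and let $\iota_v>0$.

(i) With $R=1+\{2\log(8/\iota_v)\}^{1/2}$,
$$
\int_{-R}^{R}m_v(t)^2\,dt\ \ge\ c\,\iota_v^{\,r}.
$$

(ii) There are at most $K$ points that divide $\mathbb R$ into open intervals of two kinds. On an interval of the first kind, $m_v$ is continuous and has no zero. On an interval $J$ of the second kind, $m_v\equiv0$, and $v^\top\nabla f=0$ almost everywhere on $\{f\in J\}$.

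By part (ii), only boundedly many thresholds can miss a direction that acts at those thresholds. Part (i) implies that $\mathsf E\{(v^\top\mathbf x)^2\mid f(\mathbf x)\}$ is nonconstant for every relevant $v$. This is the kind of nondegeneracy that is assumed in [12].

A linear form $W$ in $\mathbf z$ with unit variance equals $v^\top\mathbf x$ for a unit vector $v$. We then write $\iota(W)=\iota_v$.

**Theorem 2** (Signal Strength) Under Assumptions 1–3 there are positive constants $c,r$, depending only on $N,L,H,\tau_0,\eta$, such that every such $W$ satisfies
$$
c\,\iota(W)^r\le\omega(W)\le\iota(W).\tag{2}
$$
Suppose that, in place of Assumption 2, the error density extends to a bounded holomorphic function on a strip around $\mathbb R$. Then $\omega(W)=0$ still holds if and only if $\iota(W)=0$.

Let $\mathcal A$ be the set of $k$ such that the conditional law of $Y$ given $\mathbf z$ depends on $Z_k$. Write $\Gamma=\mathsf E(\nabla_{\mathbf z}f\,\nabla_{\mathbf z}f^\top)$ and $\Omega=\Sigma^{-1}$. Two choices of $W$ are of interest.

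The first is the innovation $W_k=(\Omega\mathbf z)_k/\Omega_{kk}^{1/2}$, used for interaction screening in [22]. It requires $\Sigma$ to be known, and has $\iota(W_k)=\Gamma_{kk}/\Omega_{kk}$. For $k\notin\mathcal A$ it is independent of $Y$, so Theorem 2 gives
$$
\mathcal A=\{k:\Gamma_{kk}>0\}=\{k:\omega(W_k)>0\}.
$$

The second is $W_k=Z_k$, as in [7], for which $\iota(Z_k)=(\Sigma\Gamma\Sigma)_{kk}$. Thus $Z_k$ is invisible exactly when $(\Sigma\nabla_{\mathbf z}f)_k$ vanishes almost everywhere. This is the cancellation already present in linear models [1], and the network creates no other. If the $\mathcal A\times\mathcal A$ block of $\Gamma$ has smallest eigenvalue $\kappa$, then $\iota(Z_k)\ge\kappa$ for all $k\in\mathcal A$, whatever the correlations. For independent predictors the two choices coincide.

### 2.3 A Screening Procedure

Let $W_1,\dots,W_p$, with $p\ge2$, be known linear forms in $\mathbf z$ with unit variances. Let $\lambda$ be the largest eigenvalue of their covariance matrix. Obtain $\widehat\psi_{i\tau}$ by replacing $F$ with the Kaplan–Meier estimator $\widehat F$, and set
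$$
\widehat\omega_k=\frac1n\sum_{j=1}^n\int_0^{\tau_0}\Big\{\frac1n\sum_{i=1}^n\widehat\psi_{i\tau}I(W_{ik}<W_{jk})\Big\}^2d\tau .
$$
For $\kappa>0$ and the constants in (2), let $\widehat{\mathcal A}=\{k:\widehat\omega_k\ge c\kappa^r/4\}$.

**Theorem 3** (Sure Screening and Rank Consistency) Under Assumptions 1–3 there is a constant $C_1$, depending only on $N,L,H,\tau_0,\eta$, with the following property. If $n\ge C_1\kappa^{-r}\log p$, then with probability at least $1-1/p$,
$$
\{k:\iota(W_k)\ge\kappa\}\subseteq\widehat{\mathcal A}\subseteq\{k:\iota(W_k)>0\},
\qquad|\widehat{\mathcal A}|\le\frac{16L^2\lambda}{c\kappa^r}.
$$

For independent predictors, or for innovations, suppose that every active influence is at least $\kappa$. Then $\widehat{\mathcal A}=\mathcal A$ on this event, and every active predictor is ranked ahead of every inactive one. Computing the ranking requires no knowledge of $N,L,T,H$ or $\kappa$.

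### 2.4 Dimension Reduction in One Step

Theorem 1 holds in all directions at once, so it is also useful when $f$ is not sparse. For uncensored data put
$$
\widehat M(t)=\frac1n\sum_{i=1}^nI(Y_i>t)(\mathbf z_i\mathbf z_i^\top-I_p).
$$
Given $0<\epsilon<1$, let $R_\epsilon=2+\{2\log(16N/\epsilon)\}^{1/2}$. Let $\Pi$ be the projection onto the $\min(N,p)$ leading eigenvectors of $\int_{-R_\epsilon}^{R_\epsilon}\widehat M(t)^2dt$. Using a second sample of size $n$, let $\widehat g$ be the histogram regression of $Y$ on $\Pi\mathbf z$ specified in Appendix D.

**Theorem 4** (Polynomial-Time Learning) Let $(\mathbf z,\boldsymbol\xi)$ be standard Gaussian and $Y=f(\mathbf z,\boldsymbol\xi)$, where $f$ is 1-Lipschitz of complexity at most $N$ and $|\mathsf EY|\le1$. There are $C_2,r_2$, depending only on $N$, such that $n\ge C_2\,p\,\epsilon^{-r_2}$ implies
$$
\mathsf E_{\mathbf z}\{\widehat g(\mathbf z)-\mathsf E(Y\mid\mathbf z)\}^2\le\epsilon
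$$
with probability at least $0.9$.

The theorem includes noiseless outputs and additive Gaussian noise. Computing $\Pi$ takes $O(np^3+n\log n)$ operations and one eigendecomposition. The number of histogram cells is polynomial in $1/\epsilon$. The running time is therefore polynomial in $p$ and $1/\epsilon$, and its degree in $p$ does not depend on the network. The fitted function is not itself a network.

## 3 Examples

The following calculations are analytic.

**Example 1** Take independent predictors, a symmetric error, $T(t)=t$ and no censoring. For $s\ge2$, consider
$$
f=\operatorname{sign}(Z_1\cdots Z_s)\min_{j\le s}|Z_j|.
$$
This function is 1-Lipschitz with complexity at most $s2^s$. Given any one predictor, $Y$ is symmetric about zero. Kendall's tau and the median coefficient of [6] therefore vanish for every predictor. However, $\iota(Z_k)=1/s$ for $k\le s$, so the composite coefficient finds all $s$ predictors. The same contrast occurs for $f=\max\{\min(\xi,|Z_1|),-|Z_1|\}$, where $Z_1$ affects only the spread and $\iota(Z_1)=1/2$.

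**Example 2** In each of the following models $Z_1$ is active but independent of $Y$.

(a) The predictors are independent standard normal, and $f=\operatorname{sign}(Z_1Z_2)$.

(b) The predictors are independent standard normal, and $f=Z_2\cos Z_1+Z_3\sin Z_1$.

(c) The predictors are independent and uniform on $[-1,1]$, and $f=(1/4-|Z_2-Z_1/2|)_+$.

Thus marginal visibility can fail for discontinuous piecewise affine indices, for smooth indices, and for ReLU networks with non-Gaussian inputs.

**Example 3** The constants in (2) must deteriorate with $N$. Take independent predictors, an integer $J\ge1$, and
$$
U=(Z_1+Z_2)/\sqrt2,\qquad f=\operatorname{dist}(U,J^{-1}\mathbb Z)\,I(|U|\le J).
$$
Then $N=4J^2+2$, $L=1$ and $\iota(Z_1)\ge1/3$. By Fourier series, the law of $U$ modulo $1/J$ given $Z_1$ is within $O(e^{-\pi^2J^2})$ of uniform in total variation. Also $\mathsf P(|U|>J)\le2e^{-J^2/2}$. Identity (B.2) below gives $\omega(Z_1)=O(e^{-N/4})$.

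Our results therefore concern networks of bounded size. The exponent $r$ comes from the Łojasiewicz inequality, and we have not determined it.

## Appendix A: Proof of Theorem 1

Call a pair $(B,D)$ of real $q\times q$ matrices *admissible* if $D=\operatorname{diag}(D_1,\dots,D_q)$ and
$$
B_{\sigma\nu}^2\le(D_\nu-D_\sigma)_+\qquad(\sigma\ne\nu).
$$
We consider solutions of
$$
y'(s)=(B-sD)\,y(s),\tag{A.1}
$$
which are entire functions of $s$.

**Lemma 5** Let $(B,D)$ be admissible, let $y$ solve (A.1), and let $a,b\in\mathbb R^q$. If $(sa+b)^\top y(s)=0$ on an interval, then $a^\top y\equiv0$.

**Proof** Order the indices so that $D_1\le\dots\le D_q$, and put $\ell_\nu(s)=B_{\nu\nu}-sD_\nu$. Let $\mathcal R$ be the set of vectors $u$ of rational functions with $u^\top y\equiv0$. It is a vector space over $\mathbb R(s)$. Differentiating a relation shows that $\mathcal R$ is stable under the map
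$$
(\partial u)_\nu=u_\nu'+\ell_\nu u_\nu+\sum_{\sigma:D_\sigma<D_\nu}u_\sigma B_{\sigma\nu}.
$$
Take the reduced echelon basis $\{u^i:i\in\mathcal I\}$ of $\mathcal R$. Thus $u^i_\sigma=0$ for $\sigma<i$, and $u^i_j=I(i=j)$ for $j\in\mathcal I$. Every $u\in\mathcal R$ equals $\sum_{j\in\mathcal I}u_ju^j$.

Set $\theta_{i\nu}=\sum_{\sigma:D_\sigma<D_\nu}u^i_\sigma B_{\sigma\nu}$, which is zero when $D_\nu\le D_i$. Expanding $\partial u^i$ in the basis gives, for $\nu>i$,
$$
(u^i_\nu)'+(\ell_\nu-\ell_i)u^i_\nu=\sum_{j\in\mathcal I,\ i<j\le\nu}\theta_{ij}u^j_\nu-\theta_{i\nu}.\tag{A.2}
$$
We show by induction on $\nu-i$ that $u^i_\nu$ is constant. This holds for $\nu\le i$. Every entry occurring on the right of (A.2) has a smaller index difference, so the right side is constant.

If $D_\nu=D_i$, the right side is zero and $\ell_\nu-\ell_i$ is constant. Then $u^i_\nu$ is a multiple of an exponential function. Being rational, it is constant.

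If $D_\nu>D_i$, then $\ell_\nu-\ell_i$ has degree one. The function $u^i_\nu$ has no complex pole, since its derivative would have a pole of higher order that nothing in (A.2) cancels. It is therefore a polynomial. If it were nonzero, the left side would have positive degree. Hence it is zero.

The basis thus consists of constant vectors. Comparing coefficients of $s$ in $sa+b=\sum_{j\in\mathcal I}(sa_j+b_j)u^j$ shows that $a\in\mathcal R$. □

**Lemma 6** For each $q$ there are $c,r>0$ with the following property. Let $(B,D)$ be admissible, let $y$ solve (A.1), and let all entries of $B,D,a,b,y(0)$ lie in $[-1,1]$. Then
$$
\int_{-1}^1\{(sa+b)^\top y(s)\}^2ds\ge c\,|a^\top y(0)|^r .
$$

**Proof** We use the Łojasiewicz inequality [23, Theorem 6.4]. If $g_1,g_2$ are continuous subanalytic functions on a compact subanalytic set and $g_1^{-1}(0)\subseteq g_2^{-1}(0)$, then $|g_1|\ge c|g_2|^r$ for some $c,r>0$.

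The permitted parameters $(B,D,a,b,y(0))$ form a compact semialgebraic set. The integral and $a^\top y(0)$ are real-analytic functions of these parameters. Lemma 5 gives the inclusion of their zero sets. □

We next show where (A.1) comes from. Write $\gamma$ for the standard Gaussian measure on any Euclidean space $E$, with unit mass if $E=\{0\}$. A *moving polyhedron* is a family
$$
P(t)=\{w\in E:a_j^\top w\le g_j(t),\ 1\le j\le M\},
$$
where the $a_j\in E$ are fixed and the $g_j$ are affine. Write the constraints with $a_j\ne0$ as $u_j^\top w\le h_j(t)$ with $|u_j|=1$, and delete repetitions. Each of them defines a *child*
$$
P_j(t)=\{w\in E\cap u_j^\perp:h_j(t)u_j+w\in P(t)\},
$$
which is a moving polyhedron with at most $M-1$ constraints. There is one exception. If $(u_j,h_j)\equiv(-u_l,-h_l)$ for some pair, then $P(t)$ is always null, and we give it no children.

**Lemma 7** Except at no more than $M^2$ values of $t$,
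$$
\frac d{dt}\gamma(P(t))=\sum_jh_j'\,\phi(h_j)\,\gamma(P_j(t)),\qquad
\int_{P(t)}w\,d\gamma=-\sum_ju_j\,\phi(h_j)\,\gamma(P_j(t)),
$$
where the sums run over the children.

**Proof** The exceptional null case is trivial. Otherwise, exclude the zeros of the nonconstant $g_j$ with $a_j=0$, and the times at which two bounding hyperplanes coincide. Near any remaining $t$, the constraints with $a_j=0$ either all hold, or make $P$ and its children empty. We may assume that they hold.

Treat the $h_j$ as free variables. By Fubini's theorem along $u_j$, the partial derivative of $\gamma(P)$ in $h_j$ is $\phi(h_j)\gamma(P_j)$. It is continuous because the hyperplanes are distinct. The chain rule gives the first formula. For the second, fix $v\in E$ and compute the derivative of $\gamma(P+sv)$ at $s=0$ in two ways. It equals both $\sum_j(v^\top u_j)\phi(h_j)\gamma(P_j)$ and $-\int_Pv^\top w\,d\gamma$. □

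**Proof of Theorem 1** Write $\iota=\iota_v\le1$ and $m=m_v$. All constants depend only on $N$.

*Step 1: a differential system for $m$.* On the cell $\mathcal P_i$ write $f=\mathbf c_i^\top\mathbf x+e_i$. For each cell with $\mathbf c_i\ne0$, set
$$
u_i=\frac{\mathbf c_i}{|\mathbf c_i|},\qquad h_i(t)=\frac{t-e_i}{|\mathbf c_i|},\qquad 
P_i(t)=\{w\in u_i^\perp:h_i(t)u_i+w\in\mathcal P_i\}.
$$
Take these moving polyhedra as roots, and form children repeatedly. This gives a forest with at most $N+1$ generations and a bounded number of nodes. Each node $\sigma$ carries $P_\sigma$, $u_\sigma$, $h_\sigma$ and the slope $\alpha_\sigma=h_\sigma'$. Write $\rho\preceq\sigma$ if $\rho$ is $\sigma$ or an ancestor of $\sigma$, and define
$$
y_\sigma(t)=\gamma(P_\sigma(t))\prod_{\rho\preceq\sigma}\phi(h_\rho(t))\in[0,1].
$$
For a root $i$ we have $\alpha_i=1/|\mathbf c_i|\ge1$, and $\alpha_iy_i$ is the density of the measure $\mathsf P(\mathbf x\in\mathcal P_i,\ f\in dt)$.

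Let $\mathcal T$ consist of the exceptional times of Lemma 7 for all nodes, the zeros of the nonconstant $h_\sigma$, and the values of $f$ on cells with $\mathbf c_i=0$. Its size is bounded. Off $\mathcal T$, Lemma 7 gives
$$
y_\sigma'=-\Big(\sum_{\rho\preceq\sigma}\alpha_\rho h_\rho\Big)y_\sigma+\sum_{\nu\text{ child of }\sigma}\alpha_\nu y_\nu .\tag{A.3}
$$
This has the form (A.1) with $D_\sigma=\sum_{\rho\preceq\sigma}\alpha_\rho^2$. It is admissible, because $D_\nu-D_\sigma=\alpha_\nu^2$ when $\nu$ is a child of $\sigma$.

Let $g$ be smooth with compactly supported derivative. Since $f$ is Lipschitz, Gaussian integration by parts gives
$$
\int g'm\,dt=\mathsf E[\{(v^\top\mathbf x)^2-1\}g(f)]=\mathsf E\{(v^\top\mathbf x)(v^\top\nabla f)g'(f)\}.
$$
Substitute $\mathbf x=h_i(t)u_i+w$ on each cell with $\mathbf c_i\ne0$, and apply the second formula of Lemma 7. We obtain
$$
m=\sum_{i\text{ root}}(v^\top u_i)^2h_iy_i-\sum_{i\text{ root}}\ \sum_{\nu\text{ child of }i}(v^\top u_i)(v^\top u_\nu)\,y_\nu\tag{A.4}
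$$
almost everywhere, and hence everywhere off $\mathcal T$ by continuity. Thus $m=(ta+b)^\top y$, where
$$
a^\top y=\sum_{i\text{ root}}(v^\top u_i)^2\alpha_iy_i .\tag{A.5}
$$
The terms of (A.4) have both signs, but every term of (A.5) is nonnegative.

*Step 2: part (ii).* Let $J$ be a component of $\mathbb R\setminus\mathcal T$. If $m\equiv0$ on $J$, Lemma 5 shows that (A.5) vanishes on $J$. Integrating over $J$ gives $v^\top\nabla f=0$ almost everywhere on $\{f\in J\}$.

Otherwise $m$ is analytic on $J$ with isolated zeros, and we use Khovanskii's theorem [24]. Suppose that $y_1,\dots,y_q$ are analytic on $\mathbb R$ and that each $y_j'$ is a polynomial in $t,y_1,\dots,y_j$. The theorem bounds the number of simple zeros of a polynomial in $t,y_1(t),\dots,y_q(t)$ in terms of $q$ and the degrees alone.

Extend $y$ from $J$ to an entire solution of (A.3), and list children before parents. The theorem then applies to $m^2-\zeta$ for any constant $\zeta$. Given any finite set of zeros of $m$, a sufficiently small regular value $\zeta>0$ of $m^2$ produces a distinct simple zero near each. Hence $m$ has boundedly many zeros in $J$. Adding them to $\mathcal T$ proves (ii).

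*Step 3: choice of a level.* Put $A(t)=\sum_{i\text{ root}}(v^\top u_i)^2y_i(t)\le N$. Since $|\mathbf c_i|\le1$,
$$
\int A\,dt=\sum_i(v^\top u_i)^2|\mathbf c_i|\,\mathsf P(\mathbf x\in\mathcal P_i)\ge\iota .
$$
By Gaussian concentration, $\int_{|t|>R-1}A\,dt\le\mathsf P(|f|>R-1)\le\iota/4$.

Let $\delta=c_0\iota^2$, with $c_0$ sufficiently small. The $\delta$-neighbourhood of $\mathcal T$ contributes at most $\iota/4$ to the integral. So there is $t_0$ with
$$
|t_0|\le R-1,\qquad\operatorname{dist}(t_0,\mathcal T)\ge\delta,\qquad A(t_0)\ge\iota/(4R)\ge\delta .
$$

*Step 4: part (i).* The slopes $\alpha_\sigma$ are not bounded, so we rescale and discard the distant faces. Put $t=t_0+\delta^4s$ with $|s|\le1$. Then $h_\sigma=\beta_\sigma+\tilde\alpha_\sigma s$, where $\beta_\sigma=h_\sigma(t_0)$ and $\tilde\alpha_\sigma=\delta^4\alpha_\sigma$. In the variable $s$, (A.3) holds with $\tilde\alpha$ in place of $\alpha$. The zero of a nonconstant $h_\sigma$ belongs to $\mathcal T$, so
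$$
|\tilde\alpha_\sigma|\le\delta^3|\beta_\sigma|.
$$

Call $\sigma$ *near* if $|\beta_\rho|\le1/\delta$ for all $\rho\preceq\sigma$. For these $\rho$ we have $|\tilde\alpha_\rho|\le\delta^2$ and $|\tilde\alpha_\rho\beta_\rho|\le\delta$. The system restricted to the near nodes is therefore admissible, with entries in $[-1,1]$. Let $\tilde y$ be its solution with initial values $y_\sigma(t_0)$.

If $|\beta_\rho|>1/\delta$, then $|\beta_\rho|/2\le|h_\rho|\le2|\beta_\rho|$ for $|s|\le1$. Hence
$$
(1+|h_\rho|+|\tilde\alpha_\rho|)\,\phi(h_\rho)=O(\zeta),\qquad\zeta=e^{-1/(10\delta^2)}.
$$
Every term omitted from the equation of a near node is thus $O(\zeta)$. So is every term of (A.4), or of $A$, that belongs to a node which is not near. Gronwall's inequality gives $y_\sigma-\tilde y_\sigma=O(\zeta)$ for near nodes, and consequently
$$
\delta\,m(t_0+\delta^4s)=(s\tilde a+\tilde b)^\top\tilde y(s)+O(\zeta).
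$$
Here the entries of $\tilde a,\tilde b$ lie in $[-1,1]$. We have $\tilde a_i=\delta^5\alpha_i(v^\top u_i)^2$ at near roots and $\tilde a_\sigma=0$ elsewhere. Since $\alpha_i\ge1$,
$$
\tilde a^\top\tilde y(0)\ge\delta^5\{A(t_0)-O(\zeta)\}\ge\delta^6/2 .
$$
By Lemma 6, the $L^2[-1,1]$ norm of $(s\tilde a+\tilde b)^\top\tilde y$ is at least a constant times a fixed power of $\delta$. For small $c_0$, the error $O(\zeta)$ is less than half of this. Returning to the variable $t$ and substituting $\delta=c_0\iota^2$ proves (i). □

## Appendix B: Proof of Theorem 2

Absorb $\mathsf Ef$ into $T$, and apply $T^{-1}$ to $Y$ and $C$, allowing $C=\pm\infty$. This leaves the scores unchanged. So assume that $Y=f+\varepsilon$ and $\mathsf Ef=0$. Write $S=1-F$, $W=v^\top\mathbf x$, $\iota=\iota_v$ and $m=m_v$. Define
$$
\widetilde m(t)=\mathsf E\{(W^2-1)I(Y>t)\}=\int m(s)H'(t-s)\,ds.\tag{B.1}
$$
The Cauchy–Schwarz inequality and Gaussian concentration give $|m(s)|\le2e^{-s^2/(4L^2)}$.

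*Step 1: the upper bound.* For $\tau=F(t)$, checking the cases in the definition gives, almost surely,
$$
\psi_\tau=S(t)\Big\{\frac{I(Y>t\wedge C)}{S(t\wedge C)}-1\Big\}.
$$
Hence $\mathsf E\psi_\tau=0$, and for centred square-integrable $g(W)$,
$$
\mathsf E\{\psi_\tau g(W)\}=S(t)\,\mathsf E\rho_g(t\wedge C),\qquad
\rho_g(s)=\frac{\mathsf E\{g(W)I(Y>s)\}}{S(s)}.\tag{B.2}
$$
Take $g(W)=I(W<z)-\Phi(z)$ and condition on the component of $\mathbf x$ orthogonal to $v$. The one-dimensional Gaussian Poincaré inequality gives
$$
|\operatorname{Cov}\{g(W),H(s-f)\}|\le\|H'\|_\infty\sqrt\iota/2 .
$$
Since $S(t)\le S(t\wedge C)$, it follows that $\omega(W)\le\|H'\|_\infty^2\,\iota/4$. Under Assumption 2 this is at most $\iota$.

*Step 2: removal of censoring.* We claim that
$$
\omega(W)\ge c\Big\{\sup_{t\le Q_{\tau_0}}|\widetilde m(t)|\Big\}^6.\tag{B.3}
$$
Let $e(\tau)=\mathsf E\{\psi_\tau(W^2-1)\}$, $\rho=\widetilde m/S$ and $\overline G(s)=\mathsf P(C>s)$. By (B.2),
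$$
\Psi(t):=\frac{e(F(t))}{S(t)}=\int_{-\infty}^t\rho'(s)\overline G(s)\,ds .
$$
On $(-\infty,Q_{\tau_0}]$ the function $1/\overline G$ is nondecreasing and at most $1/\eta$. Apply the second mean value theorem to $\rho(t)=\int_{-\infty}^t\Psi'/\overline G$. This gives $|\rho(t)|\le(2/\eta)\sup_{s\le t}|\Psi(s)|$, so
$$
e^*:=\sup_{\tau\le\tau_0}|e(\tau)|\ge\frac{\eta(1-\tau_0)}2\sup_{t\le Q_{\tau_0}}|\widetilde m(t)|.
$$
The variable $\varphi_\tau(F(X),\Delta)$ lies in $[0,1]$, is nondecreasing in $\tau$, and has mean $\tau$. Hence $\mathsf E(\psi_\tau-\psi_{\tau'})^2\le2|\tau-\tau'|$ and $|e(\tau)-e(\tau')|\le2|\tau-\tau'|^{1/2}$. Therefore $\int_0^{\tau_0}e^4d\tau\ge c(e^*)^6$.

Finally, let $\chi(\tau,z)=\mathsf E\{\psi_\tau I(W<z)\}$. Then $|\chi|\le\Phi(-|z|)$, and integration by parts gives $e(\tau)=-2\int z\chi\,dz$. By Hölder's inequality,
$$
|e(\tau)|\le2\Big(\int\chi^2\phi\,dz\Big)^{1/4}\Big(\int|z|^{4/3}\Phi(-|z|)^{2/3}\phi(z)^{-1/3}dz\Big)^{3/4}.
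$$
The last integral is finite, which proves (B.3).

*Step 3: analytic error densities.* Steps 1 and 2 also apply under the hypothesis of the last assertion of the theorem. If $\omega(W)=0$, then $\widetilde m$ vanishes on a half-line, and hence everywhere by analyticity. The characteristic function of $\varepsilon$ is nonzero near the origin. By (B.1), the Fourier transform of $m$ vanishes there. That transform is entire, so $m=0$ almost everywhere, and Theorem 1 gives $\iota=0$. The converse follows from Step 1.

*Step 4: the polynomial lower bound.* Suppose that Assumption 2 holds and $\iota>0$. Call a quantity *substantial* if it is at least $c(\iota/L^2)^r$ for constants $c,r$ of the permitted kind.

Apply Theorem 1 to $f/L$, and let $R$ and $K$ be as there. Since $m$ is bounded, there are a substantial $\theta\le1$ and a set $E\subset[-LR,LR]$ of measure at least $\theta$ on which $|m|\ge\theta$. Also, $m$ changes sign at most $K$ times.

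The laws of $Y$ form a tight family, so $Q_{\tau_0}\ge t_1$ for a constant $t_1$. For each error law there are a constant $q_0\le1$ and a curve $t(q)\le t_1$, $0<q\le q_0$, along which
$$
H'(t(q)-s)=q^{l}\Big\{w(s)\sum_{j=0}^K\pi_j(u(s))\,q^j+O\big(q^{K+1}e^{(K+3)|s|}\big)\Big\}.\tag{B.4}
$$
Here $\pi_j$ is a polynomial of degree exactly $j$, as listed below. We write $\mathrm{He}_j$ for the Hermite polynomials.

| Error | $t(q)$ | $l$ | $u(s)$ | $w(s)$ | $\pi_j(u)$ |
|---|---|---|---|---|---|
| Normal | $t_1-q$ | 0 | $t_1-s$ | $\phi(t_1-s)$ | $\mathrm{He}_j(u)/j!$ |
| Logistic | $\log q$ | 1 | $e^{-s}$ | $e^{-s}$ | $(j+1)(-u)^j$ |
| Extreme-value | $\log q$ | 1 | $e^{-s}$ | $e^{-s}$ | $(-u)^j/j!$ |
| Cauchy | $-1/q$ | 2 | $s$ | $1/\pi$ | coefficient of $q^j$ in $\{q^2+(1+uq)^2\}^{-1}$ |

The first three rows follow from Taylor's formula. For the last, use the convergent power series when $(1+|s|)q\le1/4$. Otherwise use $\{q^2+(1+sq)^2\}^{-1}\le16(1+|s|)^2$.

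In every row $u$ is strictly monotone. We can therefore choose at most $K$ points $s_j$, and a sign, such that
$$
P(u)=\pm\prod_j\frac{u-u(s_j)}{1+|u(s_j)|}
$$
satisfies $P(u(s))\,m(s)\ge0$ almost everywhere. The coefficients of $P$ are at most one in absolute value.

On $[-LR-1,LR+1]$, the functions $w$, $|u'|$ and $1/(1+|u|)$ are substantial, because $R^2=O\{1+\log(L^2/\iota)\}$. Remove from $E$ the points within $\theta/(4K)$ of some $s_j$. At least $\theta/2$ of its measure remains. On the remainder, $d_j=|u(s)-u(s_j)|$ is substantial, and the $j$th factor of $|P|$ is at least $d_j/(1+|u(s)|+d_j)$. Thus $\int m\,w\,P(u)\,ds$ is substantial.

Put $\mu_j=\int m\,w\,\pi_j(u)\,ds$ and $\mu=\max_{j\le K}|\mu_j|=O(1)$. The $\pi_j$ form a basis of the polynomials of degree at most $K$, so $\mu$ is substantial. By (B.1) and (B.4),
$$
\widetilde m(t(q))=q^l\Big\{\sum_{j=0}^K\mu_jq^j+O(q^{K+1})\Big\}.
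$$
For $h\le q_0$, equivalence of norms on polynomials gives $\sup_{h/2\le q\le h}|\sum_j\mu_jq^j|\ge c\mu h^K$. Take $h$ to be a small constant times $\mu$. Then $\sup_{t\le t_1}|\widetilde m(t)|\ge c\mu^{K+l+1}$, and (B.3) completes the proof. □

## Appendix C: Proof of Theorem 3

Put $b=(\log p/n)^{1/2}$ and $\omega_k=\omega(W_k)$. We show that, with probability at least $1-1/p$,
$$
\max_k|\widehat\omega_k^{1/2}-\omega_k^{1/2}|=O(b).\tag{C.1}
$$
Both coefficients lie in $[0,1]$, so we may assume that $b$ is small. The constants below are chosen so that each probabilistic bound fails with probability at most $p^{-4}$.

Bitouzé, Laurent and Massart [25] proved that, for an absolute constant $C_0$ and all $a>0$,
$$
\mathsf P\Big\{\sqrt n\sup_t\mathsf P(C>t)\,|\widehat F(t)-F(t)|>a\Big\}\le2.5\,e^{-2a^2+C_0a}.
$$
Hence $d_n=\sup_{t\le Q_{\tau_0+\eta}}|\widehat F(t)-F(t)|=O(b)$, and we may assume that $d_n\le\eta$.

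Let $\tau\le\tau_0$. If $X_i>Q_{\tau_0+\eta}$, then $\widehat\psi_{i\tau}=\psi_{i\tau}=\tau$. Otherwise
$$
|\widehat\psi_{i\tau}-\psi_{i\tau}|\le\frac{d_n}{1-\tau_0}+I\{|F(Y_i)-\tau|\le d_n\}.
$$
The Dvoretzky–Kiefer–Wolfowitz inequality for the uniform variables $F(Y_i)$ now gives $\sup_{\tau\le\tau_0}n^{-1}\sum_i|\widehat\psi_{i\tau}-\psi_{i\tau}|=O(b)$.

Let $\chi_k(\tau,z)=\mathsf E\{\psi_\tau I(W_k<z)\}$. By monotonicity of $\varphi_\tau$ in $\tau$ and of the indicator in $z$, the bounded class $\{\psi_\tau I(W_k<z)\}$ is covered by $O(a^{-4})$ brackets of $L^2$ size $a$. The bracketing maximal inequality [26, Theorem 2.14.2] bounds its expected uniform deviation by $O(n^{-1/2})$. With the bounded differences inequality and the preceding bound, we obtain
$$
\sup_{\tau\le\tau_0,\,z}\Big|\frac1n\sum_i\widehat\psi_{i\tau}I(W_{ik}<z)-\chi_k(\tau,z)\Big|=O(b).
$$
Let $\overline\omega_k=n^{-1}\sum_j\int_0^{\tau_0}\chi_k(\tau,W_{jk})^2d\tau$. Minkowski's inequality gives $|\widehat\omega_k^{1/2}-\overline\omega_k^{1/2}|=O(b)$. The summands of $\overline\omega_k$ lie in $[0,1]$ and have mean $\omega_k$. Bernstein's inequality therefore gives $|\overline\omega_k-\omega_k|=O(b\,\omega_k^{1/2}+b^2)$, and so $|\overline\omega_k^{1/2}-\omega_k^{1/2}|=O(b)$. A union bound over these $2p+2$ events proves (C.1).

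For large $C_1$, the error in (C.1) is at most $(c\kappa^r)^{1/2}/4$. By (2), every $k$ with $\iota(W_k)\ge\kappa$ is then selected, and every selected $k$ has $\iota(W_k)\ge\omega_k\ge c\kappa^r/16$. Since $\sum_k\iota(W_k)\le\lambda\,\mathsf E|\nabla f|^2\le\lambda L^2$, the size bound follows. □

## Appendix D: Proof of Theorem 4

Let $M(t)=\mathsf E\widehat M(t)$ and $\kappa=\epsilon/(2N)$. Regard $v\mapsto M(\cdot)v$ as an operator from $\mathbb R^p$ to $L^2([-R_\epsilon,R_\epsilon];\mathbb R^p)$, and likewise for $\widehat M$.

Suppose that $v$ is orthogonal to the $\mathbf z$-parts of the gradients of $f$ on all cells. Then $v^\top\mathbf z$ is independent of the pair formed by $Y$ and the component of $\mathbf z$ orthogonal to $v$. Hence $M(t)v=0$, so the operator has rank at most $N$. On the other hand, $v^\top M(t)v=m_v(t)$ for unit $v$. Theorem 1, applied to $f-\mathsf Ef$, gives
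$$
\|M(\cdot)v\|^2\ge c\kappa^r\quad\text{whenever }|v|=1\text{ and }\iota_v\ge\kappa .\tag{D.1}
$$

The vectors $I(Y_i>t)\mathbf z_i$ have bounded sub-Gaussian norm. For such vectors and $n\ge p$, the sample second moment matrix has mean squared error $O(p/n)$ in operator norm [27, Remark 5.40]. Thus
$$
d_n^2:=\int_{-R_\epsilon}^{R_\epsilon}\|\widehat M(t)-M(t)\|_{\mathrm{op}}^2\,dt
$$
has mean $O(R_\epsilon p/n)$. For suitable $C_2,r_2$, we have $4d_n^2<c\kappa^r$ with probability at least $0.95$.

By Weyl's inequality, the singular values of the estimated operator after the first $N$ are at most $d_n$. Every unit $v$ with $\Pi v=0$ therefore has $\|M(\cdot)v\|\le2d_n$, and so $\iota_v<\kappa$ by (D.1).

Condition on the first sample. Put $g=\mathsf E(Y\mid\mathbf z)$ and $\overline g=\mathsf E(Y\mid\Pi\mathbf z)$. Since $\Gamma$ has rank at most $N$, the Gaussian Poincaré inequality gives
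$$
\mathsf E(g-\overline g)^2\le\operatorname{tr}\{(I_p-\Pi)\Gamma(I_p-\Pi)\}\le N\kappa=\epsilon/2 .
$$

The function $\overline g$ is 1-Lipschitz in $q=\min(N,p)$ standard Gaussian coordinates. In these coordinates, partition $[-a,a]^q$ into cubes of side $h$. Set $\widehat g=0$ outside the cubes. On a cube $J$, use the second sample to set
$$
\widehat g=\frac1{n\gamma(J)}\sum_iY_i\,I(\Pi\mathbf z_i\in J).
$$
We have $\mathsf EY^4=O(1)$, and $\mathsf E(Y^2\mid\Pi\mathbf z\in J)=O(a^2)$ for $a\ge1$. Adding the bias inside the cubes, the error outside them and the variance gives
$$
\mathsf E(\widehat g-\overline g)^2=O\Big\{h^2+\frac1a+\frac{a^2(2a/h)^q}{n}\Big\}.
$$
Take $h$ to be a small multiple of $\epsilon^{1/2}$ and $a$ a large multiple of $1/\epsilon$, and enlarge $C_2,r_2$. By Markov's inequality, $\mathsf E_{\mathbf z}(\widehat g-\overline g)^2\le\epsilon/2$ with probability at least $0.95$. Since $g-\overline g$ is orthogonal to all functions of $\Pi\mathbf z$, the two squared errors add. □
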